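# Graph Inference from a Walk for Three-Colored (1,1)-Caterpillars Takes Time $2^{\Theta(\sqrt{n\log n})}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph inference from a walk asks for a smallest edge-colored graph of a given class in which some walk spells a given string of length $n$. Maruyama and Miyano proved it NP-complete for trees of bounded degree 3 and for $(k,l)$-caterpillars. We show how far these results can be strengthened under the Exponential Time Hypothesis (ETH).

For fixed $k,l\ge1$ and $\sigma\ge2$ colors, we solve the caterpillar problem in time $2^{O(\sqrt{n\log n\log\sigma})}$. Under ETH this exponent is optimal up to a constant factor whenever $\sigma\ge k+2$ is constant or grows regularly with $n$. For trees of bounded degree 3 we give a $2^{O(n\log\log n/\log n)}$ time algorithm and, under ETH, a lower bound $2^{\Omega(n/\log n)}$ that holds with four colors.

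## 1 Introduction

A walk in an undirected edge-colored graph traverses every edge at least once, and its *trace* is the string of colors that it meets. In *graph inference from a walk* for a class $C$, we receive a string $x$ of length $n$ and seek a graph in $C$ with the fewest edges that has a walk with trace $x$.

Aslam and Rivest [1] solved the problem in polynomial time for linear chains and cycles. The time was reduced to $O(n\log n)$ by Raghavan [10] and to $O(n)$ by Narisada et al. [9]. Trees of unrestricted degree also admit a linear-time algorithm [8]. On the negative side, Raghavan [10] proved NP-completeness of minimizing the number of nodes for graphs of bounded degree 3. Maruyama and Miyano [7] proved NP-completeness for trees of bounded degree 3, even with four colors. They did the same for $(k,l)$-caterpillars with an unbounded alphabet, and asked whether a constant alphabet suffices.

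The reductions in [7] produce strings of at least quadratic length. Under ETH they give the same lower bound $2^{\Omega(\sqrt n)}$ for both classes. We know of no stronger lower bound, and no subexponential algorithm, in the literature. Is the quadratic loss necessary?

The answer depends on the class. For caterpillars the loss is necessary up to logarithmic factors, and we determine these factors exactly. For trees of bounded degree 3 almost all of it can be avoided. The table shows the exponents of the running times. Here $k,l\geq 1$ are fixed, and all lower bounds assume ETH.

| Class | Colors | Implied by [7] | New lower bound | New upper bound |
|---|---|---|---|---|
| $(k,l)$-caterpillars | constant, $\ge k+2$ | none | $\Omega(\sqrt{n\log n})$ | $O(\sqrt{n\log n})$ |
| $(k,l)$-caterpillars | unrestricted | $\Omega(\sqrt n)$ | $\Omega(\sqrt n\log n)$ | $O(\sqrt n\log n)$ |
| degree-3 trees | 4 | $\Omega(\sqrt{n/\log n})$ | $\Omega(n/\log n)$ | $O(n\log\log n/\log n)$ |
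| degree-3 trees | unrestricted | $\Omega(\sqrt n)$ | $\Omega(n/\log n)$ | $O(n\log\log n/\log n)$ |

For trees, a factor $\log\log n$ remains open. Our caterpillar reduction also proves NP-completeness with $k+2$ colors, which answers the question of [7] on constant alphabets.

We take two devices from [7]: a long string that a small graph cannot afford to realize twice, and the parity of traversals in a closed walk. Checking logarithmically many clauses at once is familiar from other ETH lower bounds [5, 6], and our algorithms adapt Hennie's crossing sequences [2]. The main new construction lets a walk carry $\Theta(\log n)$ bits in its position on a caterpillar while it reads densely stored data.

Section 2 fixes notation. Sections 3 and 4 prove the lower bounds for trees and caterpillars, respectively. Section 5 gives the algorithms.

## 2 Preliminaries

Logarithms have base 2. The reversal of a string $y$ is $y^R$, and $\prod$ denotes concatenation. A string is *reduced* if no two consecutive symbols are equal. Repeatedly deleting pairs of equal consecutive symbols turns every string into a unique reduced string.

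Graphs are undirected and edge-colored. A *partial walk for* $x=x_1\cdots x_n$ is a node sequence $w[0],\dots,w[n]$ such that each $\{w[i-1],w[i]\}$ is an edge of color $x_i$. It is *closed* if $w[0]=w[n]$, and it is a *walk* if it uses every edge. The *load* of an edge is the number of its traversals.

The class $k$-Deg-Tree consists of the trees of maximum degree at most $k$. A tree in $(k,l)$-Caterpillar consists of a path, the *backbone*, and at most $k$ paths of length at most $l$, the *hairs*, hanging from each backbone node. The problem GIW($C$) is the following.

**Instance:** A string $x$ and a positive integer $K$.

**Problem:** Does some graph in $C$ with at most $K$ edges have a walk for $x$?

Our classes are closed under taking subtrees, so asking for a partial walk gives the same answer.

**Fact 1** *In a tree, a partial walk with reduced trace is a simple path. A closed partial walk traverses every edge an even number of times, and its trace reduces to the empty string.*

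Indeed, the former never backtracks, and the latter shrinks to one node by deleting immediate backtracks.

Given a walk $w$ for $x$ in a tree, the *address* of $w[i]$ is the reduced form of $x_1\cdots x_i$. By Fact 1 it depends only on the node. Its length is the *depth* of the node. The addresses of adjacent nodes differ by one final symbol.

By sparsification, ETH implies that for some $\delta>0$, 3SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$ [3, 4]. A problem *requires time* $2^{\Omega(f(n))}$ if, for some $\delta>0$, it has no $O(2^{\delta f(n)})$ time algorithm. We assume throughout that $m$ and $n$ are sufficiently large.

## 3 Inferring a tree of bounded degree 3

**Theorem 1** *Under ETH, GIW(3-Deg-Tree) requires time $2^{\Omega(n/\log n)}$, even with four colors.*

**Proof** We reduce from SET SPLITTING: given $m$ triples, divide their elements into two classes so that no triple lies within one class.

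We recall the standard linear-size reduction from 3SAT with three distinct variables per clause. Take an element for every literal and an element $f$ representing false. Replace a clause $a\vee b\vee c$ by $\{a,b,y\}$ and $\{\bar y,c,f\}$, with $y$ new. Force complementary literals $u,\bar u$ into different classes by the triples $\{u,\bar u,p_i\}$ for $i=1,2,3$ and $\{p_1,p_2,p_3\}$, with the $p_i$ new.

It therefore suffices to construct an equivalent instance with $|x|=O(m\log m)$ in polynomial time. By repeating triples, assume that $m$ is a power of two.

Take a complete binary tree with $m$ leaves. Call its internal nodes *forks* and its leaves *terminals*, and assign one triple to each terminal. Join a new node $\rho$ to the top fork. Subdivide each of the $2m-1$ edges by a node called a *gate*. The resulting tree $S$ has $4m-2$ edges.

Obtain $F$ from $S$ by attaching:

1. two pendant edges, *flag 1* and *flag 2*, to each gate;
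2. three pendant edges to each terminal, one for each element of its triple;
3. a path of $\mu=15m-5$ edges, the *wall*, to $\rho$.

Below, "pendant edge" refers to the $7m-2$ edges in items 1 and 2. The tree $F$ has maximum degree 4, so we can color its edges with four colors so that adjacent edges differ.

Let $x$ be the trace of the following walk in $F$.

1. Go from the far end of the wall to $\rho$.
2. For $i=1,2$, make a depth-first tour of $S$, using the same order both times. On descending to a gate in tour $i$, cross its flag $i$ and return at once.
3. For each element $v$, go from $\rho$ to the top fork. For each triple containing $v$, descend to its terminal, cross the pendant edge of $v$ and return, and ascend to the top fork. Then return to $\rho$.
4. Go to the far end of the wall.

Thus $|x|=O(m\log m)$. Put
$$K=\mu+2(4m-2)+(7m-2)=2\mu-1.$$

Suppose that the triples can be split. Glue two copies of $S$ and one wall at $\rho$. Attach to copy $i$ all flags numbered $i$ and the pendant edges of all elements in class $i$. This tree has $K$ edges, maximum degree 3, and a walk for $x$.

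Conversely, let $T$ have maximum degree at most 3, at most $K$ edges, and a walk $w$ for $x$. Distinct nodes of $F$ have distinct addresses. Hence addresses define a color-preserving map from $T$ onto $F$ that sends $w$ to the walk above. Preimages refer to this map.

**Claim 1** *Every pendant edge has one preimage, and the detour across it returns to the node of $T$ where it began.*

**Proof** The first and last $\mu$ steps of $w$ are simple paths. They intersect because $K<2\mu$. Thus a closed subwalk contains all of stages 2 and 3. A pendant edge is traversed exactly twice in $F$, in consecutive steps. By Fact 1 these steps use the same edge of $T$. □

**Claim 2** *The preimage of $S-\rho$ consists of two disjoint copies of $S-\rho$.*

**Proof** For a gate $\gamma$, let $\gamma_i$ be the node where tour $i$ makes its detour. It has an edge over flag $i$ and edges over both edges of $S$ at $\gamma$. The degree bound gives $\gamma_1\ne\gamma_2$. Every edge of $S$ meets a gate, so it has at least two preimages. By the choice of $K$, it has exactly two.

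The preimages of a fork are incident with six edges in total, and those of a terminal with five. Hence every node of $S-\rho$ has at least two preimages. Together with the other nodes of $F$, this accounts for $K+1$ nodes of $T$. So every node of $S-\rho$ has exactly two preimages.

We check that each of these has exactly one edge over each incident edge of $S$. This is already known for gates.

Consider a fork with gate $\gamma$ above it and first gate $\gamma'$ below it. Tour $i$ passes through a common neighbor of $\gamma_i$ and $\gamma'_i$. These two common neighbors are distinct by the degree bound. Each has room for only one of the two remaining edges.

At a terminal, each preimage needs an edge over $S$. Otherwise that preimage and its pendant edges would form a separate component of $T$.

The map is therefore a two-sheeted covering over $S-\rho$. A covering of a tree is a disjoint union of copies of it. □

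By Claims 1 and 2, the subwalk for an element $v$ visits terminals in only one copy. Assign $v$ to the class of that copy. A triple within one class would give a node of degree 4. Hence the triples are split. □

## 4 Inferring a $(k,l)$-caterpillar

Call an integer function $\sigma(n)$ *regular* if it is nondecreasing, is computable in time polynomial in $n$, is at most $n$ for large $n$, and satisfies $\log\sigma(n^2)=O(\log\sigma(n))$. Examples are constants, $\lceil\log n\rceil$, and $n$. The last places no restriction on the alphabet.

**Theorem 2** *Fix $k,l\ge1$ and a regular function $\sigma$ with $\sigma(n)\ge k+2$ for large $n$. Under ETH, GIW($(k,l)$-Caterpillar) on strings of length $n$ with at most $\sigma(n)$ colors requires time $2^{\Omega(\sqrt{n\log n\log\sigma(n)})}$.*

The intended caterpillar stores a truth assignment in its hairs. The walk passes along it once for each group of $\Theta(\log m)$ clauses. In each pass it guesses a satisfying assignment for the group, remembers the guess as an offset in its position, and compares it with the stored assignment.

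**Proof** Take a 3CNF formula with $m$ clauses and at most $3m$ variables. Let $g\geq2$ be the largest power of two not exceeding $\min\{\sigma(m)-k,\ m^{1/20}\}$. Put
$$r=\lceil(\log m)/60\rceil,\quad q=8^r,\quad h=qg,\quad d=g+1,\quad L=hd,\quad M=3L,$$
$$e=\left\lceil\frac{3m}{(L-1)\log g}\right\rceil,\qquad s=(e+2)M,\qquad \mu=(4s+1)(k+4)l.$$
Then $h=O(m^{0.1})$, $M=O(m^{0.15})$, and $s=\Theta(m/\log g)$. We build $x$ over $\{0,\dots,g+k-1\}$ from four kinds of strings.

**(1) Blocks.** Let $u_A=(01)^l$, $u_B=(12)^l$ and $u_C=(20)^l$. For each color $c$, fix a reduced string $v_c$ of length $l$ beginning with $c$. The *short blocks* of *type* $X\in\{A,B,C\}$ are
$$X=u_Xu_X^R,\qquad X_c=u_X\;v_cv_c^R\Big(\prod_{f=g+1}^{g+k-1}v_fv_f^R\Big)\,u_X^R.$$
The *subscript* $c$ ranges over $\{0,2\}$ for $A$, over $\{0,1\}$ for $B$, and over $\{1,\dots,g\}$ for $C$. In particular it differs from the last symbol of $u_X$.

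The *wall blocks*, of types $A$ and $C$, are
$$W_A=(01)^\mu(10)^\mu,\qquad W_C=(20)^\mu(02)^\mu.$$
The reversal of a block counts as a block with the same type and subscript.

**(2) The template.** We call the integers $0,\dots,s$ *positions*. The position $aM+\pi$ with $0\le\pi<M$ has *period* $a$ and *residue* $\pi$. For $0\le j<h$, define the sets of residues
$$\text{left slot }j=\{jd+c:1\le c\le g\},\qquad \text{right slot }j=\{2L+jd+c:1\le c\le g\}.$$
The residues $L+1,\dots,2L-1$ are *data residues*.

Let $C^{(p)}=C_c$ if the residue of $p$ is the $c$th member of a slot, and $C^{(p)}=C$ otherwise. Let $A^{(p)}=A_2$ if $M$ divides $p$, and $A^{(p)}=A_0$ otherwise. Define
$$\mathit{PLAIN}=(BCBA)^sB,\qquad \mathit{TEMPLATE}=\Big(\prod_{p=0}^{s-1}B_0\,C^{(p)}B_1\,A^{(p+1)}\Big)B_0.$$

A *tape* is a sequence $z_0,\dots,z_{s-1}$ in $\{1,\dots,g\}$ such that $z_p=c$ whenever $C^{(p)}=C_c$. Allocate the variables to the positions with data residues in periods $1,\dots,e$, at most $\log g$ variables to each. The binary digits of $z_p-1$ give the values of the variables at $p$. Every truth assignment is then stored by some tape.

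For a tape $z$, construct a caterpillar $T_z$ whose backbone spells $(10)^\mu\,\mathit{PLAIN}\,(20)^\mu$. The block boundaries divide it into *rooms* $R_0,\dots,R_{4s+2}$. The two end rooms have types $A$ and $C$. The inner room $R_j$ has the type and subscript of the $j$th block of $\mathit{TEMPLATE}$, where $R_{4p+2}$ receives subscript $z_p$. At the middle node of an inner room with subscript $c$, attach $k$ hairs spelling $v_c,v_{g+1},\dots,v_{g+k-1}$. The caterpillar $T_z$ has $5\mu$ edges.

A *run* of a sequence of short blocks on $z$ assigns a room to each block, subject to three rules:

- Consecutive blocks receive neighboring rooms.
- Each block has the type of its room.
- A subscripted block in an inner room has that room's subscript.

A run through inner rooms yields a partial walk in $T_z$. In each room we go to the middle node, visit the hairs if required, and leave on the required side.

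**(3) Instructions.** We say that a run is *at position* $p$ when its latest block is in $R_{4p}$. The subscripts of the $B$-rooms give the following behavior.

| Instruction | Possible outcomes from position $p$ |
|---|---|
| $\mathit{RIGHT}=B_0CB_1A$ | $p+1$ |
| $\mathit{LEFT}=B_1CB_0A$ | $p-1$ |
| $\mathit{ANY}=BCBA$ | $p-1$, $p$ or $p+1$ |
| $\mathit{VALUE}(c)=B_0C_cB_1A\cdot\mathit{LEFT}$ | $p$ if $z_p=c$; no run otherwise |

For a set $D$ of residues, obtain $\mathit{AVOID}(D)$ from $\mathit{RIGHT}^M\mathit{LEFT}^M$ by changing the last block of the $j$th $\mathit{RIGHT}$ to $A_0$ whenever $(-j\bmod M)\in D$. This instruction has a run from $p$ exactly when $(p\bmod M)\notin D$, and it returns to $p$.

Suppose that $0\in D$. A *gap* of $D$ is a maximal interval of positions whose residues are outside $D$. Define
$$\mathit{ROAM}(D)=(\mathit{ANY}\cdot\mathit{AVOID}(D))^M.$$
From a position in a gap, its possible outcomes are exactly the positions of that gap. Its length is $O(M^2)$.

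Apart from initial and final stretches of $\mathit{RIGHT}$, we will invoke these instructions only at positions in $[M,s-M]$. Thus the runs considered below never enter an end room.

For $0\le j<h$, let
$$D_j=\{id:0\le i\le j\}\cup\{2L+id:j<i<h\},$$
$$G_j=\{jd+1,\dots,2L+(j+1)d-1\}.$$
Within one period, the gaps of $D_j$ are the left slots $i<j$, the interval $G_j$, and the right slots $i>j$. The interval $G_j$ contains left slot $j$, all data residues, and right slot $j$.

For a data residue $\pi$ and colors $c_0,\dots,c_{h-1}\in\{1,\dots,g\}$, define
$$\begin{aligned}Q_j={}&\mathit{ROAM}(D_j)\ \mathit{AVOID}(G_j\setminus\{\pi\})\ \mathit{VALUE}(c_j)\\&\mathit{ROAM}(D_j)\ \mathit{AVOID}(G_j\setminus\text{right slot }j),\end{aligned}$$
$$\mathit{READ}(\pi;c_0,\dots,c_{h-1})=Q_{h-1}\cdots Q_1Q_0\ \mathit{LEFT}^{2L}.$$

**Claim 3** *From any position in left slot $i$ of period $a$, where $1\le a\le e$, this instruction has a run if and only if $z_{aM+\pi}=c_i$. Every such run ends in the same slot and period.*

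**Proof** During $Q_j$ with $j>i$, the run is confined to left slot $i$. This slot is disjoint from $G_j$ and contains every value, so $Q_j$ can be completed. During $Q_i$, the run must go to $aM+\pi$ and test for $c_i$. If the test succeeds, it can and must continue to right slot $i$. During $Q_j$ with $j<i$, it is confined to that slot and can again pass the test. The final shift returns it to left slot $i$. □

For $0\le\nu<q$, let *lane* $\nu$ be the union of left slots $\nu g,\dots,\nu g+g-1$. The outcomes of
$$\mathit{CHOOSE}=\mathit{ROAM}(\{\nu gd:0\le\nu\le q\})\ \mathit{AVOID}(\{id:0\le i\le h\})$$
from a position in a lane are exactly the positions of that lane in the same period.

Given nonempty sets $Y_0,\dots,Y_{q-1}\subseteq\{1,\dots,g\}$, let $c_{\nu g},\dots,c_{\nu g+g-1}$ list $Y_\nu$, with repetitions if necessary. Put
$$\mathit{CHECK}(\pi;Y_0,\dots,Y_{q-1})=\mathit{CHOOSE}\cdot\mathit{READ}(\pi;c_0,\dots,c_{h-1}).$$
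By Claim 3, this has a run from lane $\nu$ of period $a$ exactly when $z_{aM+\pi}\in Y_\nu$. It preserves the lane and the period.

**(4) Passes.** Divide the clauses into $\lceil m/r\rceil$ groups of at most $r$ clauses. If a group is unsatisfiable, output a fixed negative instance. Otherwise list the satisfying assignments of its at most $3r$ variables as $\alpha_0,\dots,\alpha_{q-1}$, allowing repetitions. For a position $p$ storing a variable of the group, let $Y_{\nu,p}$ be the nonempty set of values of $z_p$ that agree with $\alpha_\nu$.

The *pass* of the group is the concatenation of the following strings.

1. $\mathit{RIGHT}^{M+1}\,\mathit{ROAM}(\{0\})\,\mathit{AVOID}(D)$, where $D$ consists of all residues outside the left slots.
2. For each position $p=aM+\pi$ storing a variable of the group, in increasing order,
$$\mathit{RIGHT}^{(a-a')M}\ \mathit{CHECK}(\pi;Y_{0,p},\dots,Y_{q-1,p}).$$
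Here $a'$ is the previous period, initially 1.
3. $\mathit{ROAM}(\{0\})\,\mathit{AVOID}(D')\,\mathit{RIGHT}^{s-aM-1}B_0$, where $a$ is the last period used and $D'$ consists of all residues except 1.

**Claim 4** *The pass has a run on $z$ from $R_1$ to $R_{4s+1}$ if and only if the assignment stored by $z$ satisfies the group.*

**Proof** Part 1 selects an arbitrary lane $\nu$ of period 1. Part 2 preserves $\nu$ and can be completed exactly when the stored assignment agrees with $\alpha_\nu$. Part 3 can always be completed and ends in $R_{4s+1}$. □

Let $P_1,\dots,P_J$ be $\mathit{PLAIN}$, $\mathit{TEMPLATE}$ and the passes of all groups. Define
$$x=B\,\Big(\prod_{j=1}^{J}W_A\,P_j\,W_C\,P_j^R\Big)\,W_A\,B,\qquad K=5\mu.$$
Consecutive blocks of $x$ have different types. Each pass has length $\Theta(s)+O(rhM^2)=\Theta(s)$, and $\mu=\Theta(s)$. The construction takes polynomial time, and
$$n=|x|=\Theta\!\left(\frac{m^2}{\log m\,\log g}\right).\tag{$*$}$$

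Suppose that the formula is satisfiable, and let $z$ store a satisfying assignment. Both $\mathit{PLAIN}$ and $\mathit{TEMPLATE}$ can be read straight along $T_z$. Claim 4 supplies the passes, and reversed strings are read along reversed partial walks. The first and last $B$ are read in $R_1$. Hence $T_z$ has a walk for $x$.

Conversely, let a $(k,l)$-caterpillar $T$ with at most $K$ edges have a walk for $x$. We recover the rooms from $T$. We use the following consequence of the bound on hair length:

> A node of a simple path that is at distance at least $l$ from both ends of the path lies on the backbone.

Call the nodes with empty address *joints*, and call the components left after deleting the joints the *rooms of* $T$. Each block starts and ends at a joint and otherwise stays in one room. All addresses in a room have the same first symbol, so all its blocks have the same type. Every room is visited by a block, because the walk uses all edges.

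Around the boundary between consecutive blocks of types $X$ and $Y$, the walk reads the reduced string $u_X^Ru_Y$. Thus the joint there and its two neighbors on the walk are three consecutive backbone nodes. It follows that every room meets the backbone in a nonempty interval. Order the rooms by these intervals. Consecutive blocks then occupy neighboring rooms.

Say that a block *crosses* its room if the preceding and following blocks lie on opposite sides of it.

**Claim 5** *All blocks $W_A$ lie in one end room, and all blocks $W_C$ lie in the other.*

**Proof** A *ramp* is a subpath of the backbone whose successive depths are $0,1,\dots,2\mu-l$. One edge of a ramp determines its direction and its first node. So distinct ramps are edge-disjoint. Since $3(2\mu-l)>5\mu$, there are at most two ramps.

Each half of a wall block contains a ramp starting at its joint. Hence there is exactly one ramp of type $A$ and one of type $C$. In particular, all blocks $W_A$ lie in one room and start and end at the same joint.

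No short block crosses this room, since its length is at most $(2k+4)l<2\mu-l$. Thus no block crosses it. As all rooms are visited, it is an end room. The same argument applies to $W_C$. □

**Claim 6** *All subscripted blocks in one inner room have the same subscript.*

**Proof** By Claim 5, some block of $\mathit{PLAIN}$ crosses the room. The backbone segment between the two bounding joints therefore has at most $4l$ edges. Its nodes have depth at most $2l$, and at most one has depth exactly $2l$.

A block $X_c$ in this room begins with a reduced string $u_Xv_f$ of length $3l$. After $2l$ steps it is on the backbone, and hence at the unique node $o$ of depth $2l$ on the segment. The next step increases the depth, so it enters a hair. Reading $v_f$ reaches the end of that hair, and reading $v_f^R$ returns to $o$.

The same holds for all $k$ detours of the block. Thus $o$ has hairs beginning with the $k$ distinct colors $c,g+1,\dots,g+k-1$. It has no further hair, so the room determines $c$. □

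In $W_A\,\mathit{TEMPLATE}\,W_C$, two blocks separated by one block either have different types or are $B_0$ and $B_1$. Rooms of type $B$ are inner rooms, so by Claim 6 the two blocks lie in different rooms. This sequence of blocks therefore never turns back.

Consequently $T$ has exactly $4s+3$ rooms, with the types and subscripts prescribed by $\mathit{TEMPLATE}$. Number them from the room of $W_A$, starting with 0. Let $z_p$ be the subscript used in room $4p+2$, or 1 if none is used. Then $z$ is a tape, and the walk gives a run on $z$ from $R_1$ to $R_{4s+1}$ for every pass. By Claim 4, the formula is satisfiable.

Finally, $(*)$ gives $m\le n\le m^2$. The string uses at most $g+k\le\sigma(m)\le\sigma(n)$ colors. Regularity and the choice of $g$ give $\log\sigma(n)=O(\log g)$. Hence $\sqrt{n\log n\log\sigma(n)}=O(m)$, and the theorem follows from ETH. □

Taking $g=2$ in this reduction gives an unconditional statement. Membership in NP is immediate.

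**Theorem 3** *For all fixed $k,l\ge1$, GIW($(k,l)$-Caterpillar) is NP-complete with $k+2$ colors.*

For $k=1$ the number of colors is optimal unless P = NP. With two colors, the smallest unrestricted tree, which is computable in linear time [8], is already a linear chain.

## 5 Exact algorithms

Both algorithms use the fact that the loads sum to $n$. There are few edges of large load, so we can enumerate the graphs they form. For an edge of small load, we can enumerate its traversal times.

**Theorem 4** *For fixed $k,l\ge1$, GIW($(k,l)$-Caterpillar) on strings of length $n$ with $\sigma\ge2$ distinct colors is solvable in time $2^{O(\sqrt{n\log n\log\sigma})}$.*

**Proof** Put $t=\lceil\sqrt{n\log\sigma/\log n}\,\rceil$. A *piece* is a $(k,l)$-caterpillar with a designated backbone of at most $n/t$ edges, directed from left to right. There are $\sigma^{O(n/t)}$ pieces.

A *label* consists of a color $c$ and at most $t$ pairs $(j,\mathrm{left})$ or $(j,\mathrm{right})$, each with $x_j=c$. There are $n^{O(t)}$ labels. We add a special label $\bot$, with no pairs, for an absent edge.

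Consider a triple $(\lambda,P,\lambda')$ of a piece and two labels. For a node $v$ of $P$, say that $(v,i)$ *continues* if, for some $j\ge i$, the piece has a partial walk from $v$ for $x_{i+1}\cdots x_j$ such that one of the following holds:

- $j=n$;
- it ends at the left end of the backbone, and $(j+1,\mathrm{left})\in\lambda$;
- it ends at the right end of the backbone, and $(j+1,\mathrm{right})\in\lambda'$.

The triple is *consistent* if (left end, $i$) continues for every $(i,\mathrm{right})\in\lambda$, and (right end, $i$) continues for every $(i,\mathrm{left})\in\lambda'$. It is *initial* if some $(v,0)$ continues. Both properties can be tested in polynomial time.

Take a chain of consistent triples $(\lambda_{i-1},P_i,\lambda_i)$, at least one of them initial, in which exactly the two outer labels are $\bot$. Join consecutive pieces by edges with the colors of their common labels. The resulting $(k,l)$-caterpillar has a partial walk for $x$: start in an initial piece and follow continuations until time $n$.

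Conversely, cut an optimal caterpillar at its backbone edges of load at most $t$, and label these edges by their traversals. Fewer than $n/t$ backbone edges remain, so this gives such a chain.

A chain with the fewest edges is found by a shortest-path computation. Its states are a label and a bit recording whether an initial triple has occurred. The total time is $n^{O(t)}\sigma^{O(n/t)}$, as claimed. □

In a tree of bounded degree, a component of heavily loaded edges may have many boundary edges. We therefore choose the threshold by averaging.

**Theorem 5** *For fixed $k\ge3$, GIW($k$-Deg-Tree) is solvable in time $2^{O(n\log\log n/\log n)}$ over any alphabet.*

Put $b=\lceil16kn/\log n\rceil+1$.

**Lemma 1** *Let $w$ be a walk of length $n$ in a tree of maximum degree at most $k$. There is a subforest $H$ with at most $n^{2/3}$ edges and no isolated nodes such that every edge outside $H$ has load at most $b$, and $w$ has at most $b$ maximal subwalks of positive length within $H$.*

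**Proof** Let $N(t)$ count the edges of load greater than $t$. An edge contributes at most twice its load to $\sum_{j\ge0}2^jN(2^j)$, so this sum is at most $2n$. The interval $[n^{1/3},n^{2/3}]$ contains at least $(\log n)/4$ powers of two. One of them, $t$, satisfies $tN(t)\le8n/\log n$.

Let $H$ consist of the edges of load greater than $t$. It has at most $n/t\le n^{2/3}$ edges, and $t\le b$. At most $2kN(t)$ other edges touch $H$. Every maximal subwalk within $H$ starts at time 0 or follows a traversal of one of those edges. There are thus at most $2ktN(t)+1\le b$ such subwalks. □

**Proof of Theorem 5** Enumerate the $n^{O(n^{2/3})}$ forests $H$ with at most $n^{2/3}$ edges, no isolated nodes, and colors from $x$. Add one isolated node $*$ to $H$. Write $u\xrightarrow{i,j}u'$ if $H$ has a partial walk from $u$ to $u'$ for $x_{i+1}\cdots x_j$. This relation is computable in polynomial time.

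An *$H$-scheme* is a rooted edge-colored tree of maximum degree at most $k$ with the following data. Every node $v$ has an image $\tau(v)$ in $H$. Every edge is declared *heavy* or *light* and carries at most $b$ *moves*. A move is a direction along the edge together with times $0\le i<j\le n$. The intervals $(i,j]$ on one edge are disjoint. We require:

1. At every node $v$, the map $\tau$ induces a color-preserving bijection from the heavy edges at $v$ to the edges of $H$ at $\tau(v)$.
2. A move $(i,j)$ on a light edge has $j=i+1$, and the edge has color $x_j$. A move from $v$ to $v'$ on a heavy edge satisfies $\tau(v)\xrightarrow{i,j}\tau(v')$.
3. Suppose that a move into $v$ ends at time $i$, or that $v$ is the root and $i=0$. Then $\tau(v)\xrightarrow{i,j}\tau(v)$ for some $j\ge i$ such that $j=n$ or a move out of $v$ starts at time $j$.

**Claim 7** *Every $H$-scheme has a partial walk for $x$.*

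**Proof** By condition 1, each component of the spanning subgraph of heavy edges covers a component of the forest $H$. It is therefore isomorphic to that component. Hence the partial walks in conditions 2 and 3 lift to the scheme with the stated endpoints. Start at the root and apply conditions 3 and 2 alternately. Every move advances time, so the process reaches time $n$. □

**Claim 8** *An optimal tree is an $H$-scheme for one of the enumerated forests.*

**Proof** Let $w$ be its walk, take $H$ from Lemma 1, and root the tree at $w[0]$. Declare the edges of $H$ heavy. Let $\tau$ be the identity on their endpoints and $*$ elsewhere. Every traversal of a light edge becomes a move.

Consider a maximal subwalk within $H$, from time $i$ to time $j$. Let $u_0,\dots,u_p$ be the simple path from $w[i]$ to $w[j]$. The subwalk first visits these nodes at times $i=i_0<\dots<i_p\le j$. For $1\le a\le p$, introduce the move $(i_{a-1},i_a)$ from $u_{a-1}$ to $u_a$.

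The remainder from time $i_p$ to time $j$ is closed and lies in $H$. It either ends the walk or is followed by a light move. Thus conditions 1–3 hold. Each heavy edge receives at most one move per maximal subwalk, so Lemma 1 bounds the number of moves on every edge by $b$. □

It remains to find a smallest scheme. The *label* of an edge records its color, whether it is heavy, the images of its parent and child ends, and its moves. Disjoint intervals are determined by their sets of starting and ending times. The number of labels is therefore at most
$$\Lambda=n^{O(1)}\,2^b\Big(\sum_{i\le b}\binom{n+1}{i}\Big)^2=2^{O(n\log\log n/\log n)}.$$

The conditions at a node involve only the labels of its at most $k$ edges. For each label and each height bound up to $n$, compute the least size of a valid subtree hanging from an edge with that label. Each value is obtained from those for the previous height by trying all tuples of at most $k-1$ child labels. At the root, try all tuples of at most $k$ labels. This takes time $n^{O(1)}\Lambda^k$ for each $H$. By Claims 7 and 8, the least value over all $H$ is the optimum. □

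## Concluding Remarks

Under ETH, the exponent for $(k,l)$-caterpillars with fixed $k,l\geq1$ is now determined up to a constant factor for every regular alphabet bound of at least $k+2$. For trees of bounded degree 3 with at least four colors, it is determined up to a factor $O(\log\log n)$.

The algorithms also limit future hardness proofs. Under ETH, no polynomial-time reduction from 3SAT with $m$ clauses to the caterpillar problem over a fixed alphabet can produce strings of length $o(m^2/\log m)$. The reduction of Section 4 has length $O(m^2/\log m)$.

We leave three questions.

1. Can the factor $\log\log n$ between Theorems 1 and 5 be removed?
2. For $k\ge2$, does Theorem 2 hold with fewer than $k+2$ colors?
3. What is the optimal exponent for caterpillars with hairs of unbounded length?

## References

[1] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 359–370, 1990.

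[2] F. C. Hennie. One-tape, off-line Turing machine computations. *Inform. Control*, 8:553–578, 1965.

[3] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62:367–375, 2001.

[4] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

[5] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296, 2018.

[6] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47:675–702, 2018.

[7] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. RIFIS Technical Report 94, Kyushu University, 1994. Also in *Proc. Mathematical Foundations of Computer Science*, 1995.

[8] O. Maruyama and S. Miyano. Inferring a tree from walks. *Theoret. Comput. Sci.*, 161:289–300, 1996.

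[9] S. Narisada, D. Hendrian, R. Yoshinaka, and A. Shinohara. Linear-time online algorithm inferring the shortest path from a walk. In *Proc. String Processing and Information Retrieval*, 2018. arXiv:1806.09806.

[10] V. Raghavan. Bounded degree graph inference from walks. *J. Comput. System Sci.*, 49:108–132, 1994.
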